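# ROUNDED CACHES REMEMBER THE CONE: BIT-EXACT PREFILL FOR WIDE RANDOM LOCAL-ATTENTION DECODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decoder with $L$ sliding-window layers of radius $\rho$ caches $L\rho$ key/value rows, and these depend on a cone of $\rho L(L+1)/2$ rows. Stored rows are rounded, and distant tokens can have exponentially small influence, so most of the cone might seem unnecessary for reproducing the stored bits. We prove the opposite for wide decoders with random weights, however fine the precision. Our model rounds cache entries on static grids, performs all other operations exactly, and has bounded attention scores and feed-forward features. Take Gaussian weights, a residual scale in $[1/L,1]$, uniform rounding, and a key/value width above a polynomial in $L\rho$. For separated token embeddings, the last $L\rho$ tokens can then be recovered efficiently from the rounded cache with high probability. For well-conditioned prompts, any algorithm that accesses the weights through forward matrix–vector products needs one product per row of the cone. Both results apply to decoders that, without rounding, forget at an exponential rate. Dependence on distant tokens also holds for Gaussian perturbations of arbitrary bounded weights, under checkable conditions on the hidden rows. A different cache format avoids the quadratic cost. For decoders of bounded total Lipschitz gain, staggering extra precision across layers adds an arbitrarily small constant number of bits per entry. It permits a prefill that is always bit-exact and evaluates $L\rho$ rows, up to logarithmic factors, in expectation.

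## 1 INTRODUCTION

Prefill turns a prompt into the cache from which decoding continues. In a sliding-window decoder such as Mistral-7B (Jiang et al., 2023), this cache holds one window per layer. Its dependencies widen by one window at each lower layer, so the work needed to build it is quadratic in depth. Cache Complete Cone Prefill (C3P; Anonymous, 2027) evaluates only this cone. Its authors prove that no schedule obtained by deleting operations from the static graph does less. Under injectivity assumptions, they also prove that exact real logits determine every input of the cone.

A served model, however, stores a finite string of bits, and reproducible inference asks for the same bits whichever way they are computed (He & Thinking Machines Lab, 2025). The guarantees of C3P concern real arithmetic and leave rounding to future work. How much of the cone is needed to reproduce a rounded cache, if the algorithm may do more than delete operations?

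There is a natural reason to expect that little is needed. In a stable residual stack, the influence of a token decays exponentially with the number of windows it must cross. After a few windows this influence is far below the last stored bit.

This reasoning fails because every layer reads rounded values. Heuristically, a perturbation of size $\eta$ moves a fraction $\eta/u$ of the entries across a boundary of a grid with step $u$. Each of them changes by $u$, so the root-mean-square perturbation grows to $\sqrt{\eta u}$. If the layer then attenuates it by a factor $\gamma$, the combined map is

$$\eta\longmapsto\gamma\sqrt{\eta u}. \tag{1}$$

Its attracting fixed point is $\gamma^2u$. There, a row of width $d_{\rm kv}$ has $\gamma^2d_{\rm kv}$ changed entries, **a number that depends on neither precision nor distance**. With $\gamma=1/10$ and $d_{\rm kv}=10^4$, thirty layers reduce an unrounded perturbation by $10^{-30}$, while about a hundred rounded entries still differ.

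We make this mechanism rigorous for softmax decoders with bounded scores and features, in which only cache entries are rounded. We make four contributions.

- **Rounded caches keep the cone.** For wide decoders with Gaussian or Gaussian-perturbed weights and nondegenerate hidden rows, changing a token almost anywhere in the cone changes the cache with high probability. With Gaussian weights, uniform rounding, separated embeddings, and sufficient width, the cache reveals $L$ windows of text although it stores one (Section 3).
- **Minimal computation beyond deletion.** With Gaussian weights, well-conditioned inputs, and a large polynomial width, the cone's number of value projections is exactly optimal among algorithms that use forward matrix–vector products. Under stochastic rounding, a second bound on random numbers read applies to algorithms that know all weights (Section 4).
- **A threshold in width.** For Lipschitz Gaussian decoders with residual scale $\alpha\le L^{-1/2}$ and stochastic rounding, the cone fills at $\alpha^2d_{\rm kv}\approx1$, up to logarithmic terms (Section 5.1).
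- **A format with a short exact prefill.** For decoders of bounded total Lipschitz gain, a fraction of a bit per entry makes the expected cost of bit-exact prefill nearly linear in depth (Section 5.2).

## 2 Bit-Exact Prefill

We specify where rounding occurs, which formats are allowed, and how the weights are drawn.

### 2.1 Decoder and Cone

For $x\in\mathbb R^k$, let $|x|=\|x\|_2/\sqrt k$. Distances, operator norms, and Lipschitz constants refer to this norm unless stated otherwise. Let $\mathcal N(x)=x/\sqrt{\epsilon+|x|^2}$ be RMSNorm, with fixed $\epsilon\in(0,1/4]$.

The decoder has $L\ge2$ layers, hidden width $d$, and total key or value width $d_{\rm kv}$ dividing $d$. Its window is $w=\rho+1\ge2$, so position $t$ attends to $\mathcal A(t)=\{\max(1,t-\rho),\dots,t\}$. From input rows $h_{0,t}=x_t$, layer $\ell$ computes

$$
\begin{aligned}
z_{\ell,t}&=\mathcal N(h_{\ell-1,t}),&
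\hat k_{\ell,t}&=Q(W_Kz_{\ell,t}),\qquad \hat v_{\ell,t}=Q(W_Vz_{\ell,t}),\\
\tilde h_{\ell,t}&=h_{\ell-1,t}+\alpha W_Oo_{\ell,t},&
h_{\ell,t}&=\tilde h_{\ell,t}+\alpha W_F\,\phi(\mathcal N(\tilde h_{\ell,t})).
\end{aligned}\tag{2}
$$

Here $Q$ rounds coordinatewise, $\alpha\in(0,1]$ is the residual scale, and $o_{\ell,t}\in\mathbb R^d$ is multihead or grouped-query softmax attention over the rounded values. Each layer has its own matrices and its own feature map $\phi$. Prefill and decoding both read rounded rows, so they compute the same function.

A score is any fixed measurable function of $z_{\ell,t}$ and $\hat k_{\ell,j}$. It may depend on the layer, the head, and both positions, which allows rotary embeddings. We assume that the absolute scores and $|\phi|$ are at most a constant $\beta$.

After $n$ tokens, the *cache* consists of the rows $(\hat k_{\ell,t},\hat v_{\ell,t})$ with $n-\rho<t\le n$. A prefill is *bit-exact* if it returns this cache. Define

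$$\mathrm{Cone}(r)=\{(\ell,t):0\le n-t<(L-\ell+1)r\},\qquad |\mathrm{Cone}(r)|=rL(L+1)/2. \tag{3}$$

The K/V rows on which the cache depends form $\mathrm{Cone}(\rho)$. C3P evaluates these, plus one row per layer for the prompt logits. Only the last $N=L\rho$ inputs affect the cache, so until Section 5 we take $n=N$.

### 2.2 Cache Formats

A *format* assigns a map $Q:\mathbb R\to\mathbb R$ to each layer, position, and cache coordinate. Fix $\sigma\in(0,1]$, which will be the size of the random part of the weights. A format has *resolution* $u\le\sigma$ and *spread* $\kappa\ge1$ if each map satisfies two conditions.

- **(F1)** $|Q(0)|\le u$, and $0\le Q(y)-Q(x)\le y-x+u$ whenever $x\le y$.
- **(F2)** Every closed interval of length $u$ inside $\{\sigma\le|x|\le4\}$ contains a jump of $Q$ of height at least $u/\kappa$. We call such a jump *large*.

*Uniform rounding*, to the nearest multiple of $u$, has $\kappa=1$. Floating point with a $p$-bit significand, saturating at $\pm8$, has $u=2^{3-p}$ and $\kappa=8/\sigma$. A *stochastic format* uses

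$$Q(x)=u'\lfloor x/u'+U\rfloor,\qquad u/\kappa\le u'\le u. \tag{4}$$

Each entry has its own fixed step $u'$ and an independent *dither* $U$, uniform on $[0,1)$. Dithers are drawn once and shared by all runs, so the resulting decoder is deterministic. They are not counted as cache storage.

### 2.3 Weights and Regular Runs

A *Gaussian matrix* with $k$ columns has independent centered Gaussian entries of variance $1/k$. As in smoothed analysis (Spielman & Teng, 2004), each of $W_V,W_O,W_F$ has the form

$$W=\bar W+\sigma G,\qquad\|\bar W\|\le1,$$

with $\bar W$ fixed and the matrices $G$ Gaussian and independent. *Gaussian weights* means $\bar W=0$ and $\sigma=1$. Prompts and all other parameters are fixed before the $G$ and the dithers are drawn. Until Section 5, positive constants $c,C$ depend only on $\sigma$, $\beta$, and a fixed $\theta\in(0,1]$. Throughout, $\delta\in(0,1/2)$.

Normalization nearly erases the difference between parallel rows, so we measure distinctness by

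$$\operatorname{sep}(h,h')=\min\{|sh+s'h'|:\max(|s|,|s'|)=1\}.$$

Given $R\ge1$, a pair of runs is *regular* if the following hold at every layer.

- **(R1)** Every hidden row $h_{\ell,t}$ has norm in $[1/2,R]$.
- **(R2)** Any two hidden rows at distinct positions at most $\rho$ apart, from the same or different runs, have separation at least $\theta$.

Both conditions can be checked by running the model. In two cases they hold with high probability.

**Proposition 1 (Regularity).** *Fix two prompts with unit-norm rows, and let $d_{\rm kv}\ge C\log(Nd/\delta)$. Suppose that the weights are Gaussian or that $\alpha\le c/L$. With probability at least $1-\delta$, (R1) holds with $R=C(1+\alpha\sqrt L)$, and (R2) also holds provided that the inputs satisfy it with $4\theta$.*

## 3 Information a Rounded Cache Keeps

A path in the computation graph shows only that a token could affect the cache. We now show that it does, throughout a cone of nearly the same radius.

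**Theorem 1 (Dependence on distant tokens).** *For the weights of Section 2.3 and any format of spread $\kappa$, set*

$$m=\left\lceil C\,\frac{\kappa^2R}{\alpha}\,w\sqrt{\frac{\log(Nd/\delta)}{d_{\rm kv}}}\,\right\rceil,\qquad\rho_*=w-m, \tag{5}$$

*and assume $2m\le w$. Fix two prompts that differ only at a position $j>n-L\rho_*$, with $\operatorname{sep}(x_j,x_j')\ge\theta$. The probability that their runs are regular and their caches are equal is at most $\delta$. Condition (R2) can be omitted from regularity if the format is stochastic or if $\kappa=m=1$.*

The resolution $u$ does not appear in Equation (5), so **adding precision to every entry does not shorten the dependence**. For Gaussian weights and bounded spread,

$$\frac{\rho_*}{\rho}=1-O\!\left(\sqrt{\frac{(L+\alpha^{-2})\log(Nd/\delta)}{d_{\rm kv}}}\right).$$

The width needed to fill most of the cone therefore depends only logarithmically on the window. Once $m=1$, the dependence reaches the cone's oldest token.

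The proof follows $m$ consecutive rows that advance by $\rho_*$ positions per layer. The main obstacle is that attention adds many rounding errors, which share one weight matrix and could cancel. We compare two nearby draws of that matrix and isolate a single boundary crossing whose contribution exceeds all other changes combined. This gives the square root in Equation (1) and closes the induction (Appendix B).

When $m=1$, the tokens can be read back one at a time.

**Corollary 1 (Recovery of evicted tokens).** *Use Gaussian weights, uniform rounding with any step $u\le1$, and $n_{\rm voc}$ unit-norm embeddings with pairwise separation at least $\theta$. Suppose that*

$$d_{\rm kv}\ge Cw^2(L+\alpha^{-2})\log(Nd\,n_{\rm voc}/\delta).$$

*For each prompt, with probability at least $1-\delta$, an algorithm given the model, the positions, and the rounded cache recovers the last $L\rho$ tokens using at most $L\rho\,n_{\rm voc}$ prefills.*

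Recovery proceeds from the newest token to the oldest, along the maximal-delay paths of Anonymous (2027, Theorem 4). That theorem observes exact real logits and assumes that each layer is injective in its oldest input. A layer that reads a rounded cache cannot have this property. Corollary 1 observes the stored bits instead, and it permits repeated tokens and $d_{\rm kv}<d$.

## 4 Computation a Bit-Exact Prefill Must Perform

Dependence on $L\rho$ tokens does not by itself require work quadratic in $L$. An algorithm might approximate interior rows, combine projections, or predict which entries will change. We rule out such savings in two query models, both with unlimited computation between queries.

**Products with the weights.** A *product algorithm* knows everything except the matrices $W_V,W_O,W_F$ of each layer. It may adaptively choose one of these matrices and any real vector $x$, and receive $Wx$ exactly. It may be randomized. Evaluating the cone is such an algorithm. It makes $(L-\ell+1)\rho$ products with the value matrix of layer $\ell$, and at most $3N^2$ products in total.

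**Theorem 2 (Exact optimality of the cone).** *Use Gaussian weights and any fixed format of spread $\kappa$. Suppose that the inputs have unit norm, that $|\sum_t\gamma_tx_t|\ge4\theta\|\gamma\|_2$ for all $\gamma\in\mathbb R^N$, and that*

$$d_{\rm kv}\ge C(\kappa N/\alpha)^8\log(d/\delta). \tag{6}$$

*Consider a product algorithm that makes at most $3N^2$ products. With probability at least $1-\delta$, either it returns a wrong cache or, for every $\ell$, it has made at least $(L-\ell+1)\rho$ products with the value matrix of layer $\ell$.*

In particular, **an algorithm with fewer than $\rho L(L+1)/2$ products succeeds with probability at most $\delta$**. Independent random input directions satisfy the input condition with high probability for $\theta=1/8$.

An algorithm that saves a product leaves some row outside the span of its queries. It then cannot know on which side of a boundary many entries of that row fall. We show that this uncertainty places a row of the next layer outside the span of that layer's queries. The uncertainty climbs through the stack until it reaches the cache (Appendix C.1).

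**Known weights.** Under stochastic rounding, we can give the algorithm all the weights and require only the width of Theorem 1.

**Theorem 3 (Nearly every row must be visited).** *Use a stochastic format and the parameters of Theorem 1, with $2m\le w$. Fix a prompt whose run satisfies (R1) with probability at least $1-\delta$. Suppose that an algorithm knows the prompt and the weights, reads dithers adaptively, and returns the cache with probability at least $1-\varepsilon$. The expected number of rows whose dithers it reads is at least*

$$\big(1-\varepsilon-\sqrt{3\delta}\big)\,\rho_*L(L+1)/2.$$

Resampling the dithers of one row starts the same propagation as changing a token, so the algorithm cannot ignore them (Appendix C.2).

## 5 Shrinking the Cone

The lower bounds cover decoders whose unrounded computation forgets quickly. We make this precise and then design a format that inherits the forgetting. The prompt length $n$ is now arbitrary.

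### 5.1 Stable Decoders and the Width Threshold

Let $y_{\ell,t}=P_\ell(h_{\ell-1,t})\in\mathbb R^{2d_{\rm kv}}$ be the unrounded key/value row. Write a layer as $h\mapsto h+F_{\ell,t}(h;\hat y)$, where $\hat y$ lists the cached rows of the window.

**Definition 1 (Gain).** *Fix a constant $A\ge1$. A decoder has* gain $\Lambda$ *if every $P_\ell$ is $A$-Lipschitz and bounded by $A$, and, for cached rows of norm at most $A+2$,*

$$|F_{\ell,t}(h;\hat y)-F_{\ell,t}(h';\hat y')|\le\frac\Lambda L\Big(|h-h'|+\frac1A\operatorname*{avg}_{j\in\mathcal A(t)}|\hat y_j-\hat y_j'|\Big). \tag{7}$$

Constants in this section depend on $A$. Call the decoder *Lipschitz* if its number of heads, its matrix norms, and the Lipschitz constants of its scores and features are $O(1)$. Such a decoder has gain $O(\alpha L)$ (Appendix D.1). The scaling $\alpha=1/L$, studied by Dey et al. (2025), thus gives bounded gain.

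**Proposition 2 (Two speeds of forgetting).** *Let the decoder have gain $\Lambda$, let $u\le1$, and let two prompts of equal length share their last $k\rho$ rows, with $k\ge1$.*

*(a) Without rounding, corresponding cached rows differ by at most $Ce^{3\Lambda}2^{-k}$. Under a format satisfying (F1), they differ by at most $Ce^{3\Lambda}(2^{-k}+u)$.*

*(b) Under stochastic rounding with step $u$, the caches are identical except with probability $C(Nd/u)\,e^{3\Lambda\sqrt{2d_{\rm kv}}}\,2^{-k}$.*

With bounded gain, $O(\log(2/u))$ windows therefore determine the cache to accuracy $O(u)$. For equality of bits, the gain is multiplied by $\sqrt{2d_{\rm kv}}$.

Theorem 1 shows that this factor is real. Consider Lipschitz decoders with Gaussian weights, unit-norm inputs, $\alpha\le L^{-1/2}$, and stochastic rounding with step $u$. If $\alpha^2d_{\rm kv}\to0$ and $\log(Nd/u)=o(L)$, a suffix of $o(L\rho)$ tokens reproduces the cache with high probability. If instead $\alpha^2d_{\rm kv}/\log(Nd)\to\infty$, each of the last $(1-o(1))L\rho$ tokens matters with high probability.

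### 5.2 Staggered Guard Bits

The lower bounds weaken as the spread grows, which suggests mixing two precisions. Two runs that spend several windows on a fine grid come very close. If the next window uses a coarse grid, they probably round all of it identically, and from then on they agree exactly.

Using the fine grid in every layer at once would enlarge the cache. Instead, we divide the layers into bands and let the bands take turns, from the bottom up. An entry with step $2^{-g}u$ is charged $g$ *guard bits*.

**Theorem 4 (Certified short prefill).** *Let the decoder have gain $\Lambda$, let $u,\zeta\in(0,1]$, and set $H=\log(2Nd/u)$. There is a stochastic format with steps $u$ and $2^{-g}u$, where $g=O(\sqrt\Lambda+\log(Nd))$, whose cache never holds more than $\zeta$ guard bits per entry on average. For this format, an algorithm always returns the same cache and the same final row $h_{L,n}$ as dense prefill. For each fixed prompt, it evaluates*

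$$O\big(L\rho\,(\Lambda+H^2/\zeta)\big)$$

*rows in expectation over the dithers.*

The algorithm starts each band from a zero cache at the beginning of its turn. It then checks that no entry of the following coarse window is near a rounding boundary. A successful check certifies the band, and a failed one triggers C3P (Appendix D.2). Decoding still evaluates each row once and truncates no context. Table 1 compares the three tasks on one model.

Table 1: **The cache format decides whether prefill is quadratic in depth.** The decoder is Lipschitz, has $\alpha=1/L$, and satisfies the hypotheses of Theorem 2 with $\kappa=1$.

| Task | K/V rows | Source |
|---|---|---|
| Cache to accuracy $O(u)$ | $O(L\rho\log(2/u))$ | Proposition 2 |
| Bit-exact cache, uniform rounding | exactly $\rho L(L+1)/2$, for product algorithms | Theorem 2 |
| Bit-exact cache, staggered format | $O(L\rho H^2/\zeta)$ in expectation | Theorem 4 |

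For this model, logarithmically many guard bits on some entries are necessary as well as sufficient. If $d$ is a large enough power of $N$, Theorem 2 still applies to every format whose spread is a small power of $d$.

## 6 Related Work

**Exact prefill and its cost.** The closest work is C3P (Anonymous, 2027), from which we take the cone and the maximal-delay path. Xian (2026) gives a related suffix schedule in exact arithmetic. Duman Keles et al. (2023) prove conditional hardness for one sliding-window layer. Saha et al. (2026) treat deep global attention with worst-case weights, through conditional bounds and exact arithmetic circuits. Our bounds are unconditional query bounds for a rounded output, and they hold on random instances that can be easy to approximate.

**What a cache retains.** Xiao (2025) argues that residual connections make influence decay across windows. DeLise & Cromelin (2026) measure retrieval after eviction and note that their experiments do not show whether evicted text can be reconstructed. Nikolaou et al. (2026) invert real-valued hidden states observed at every position. Corollary 1 recovers positions whose own rows have been discarded.

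**Rounding as dynamics.** Rounding is known to prevent decay in recursive filters (Claasen et al., 1976) and in recurrent language-model states (*Cannot Forget, Cannot Stop*, 2026). Our decoders have no such feedback, and the effect persists under unbiased rounding. Closer in mechanism are stable chaos in coupled maps (Politi et al., 1993) and the mean-field theory of quantized networks (Blumenfeld et al., 2019). The idea that discontinuities magnify small differences belongs to this literature. We prove that the magnification survives attention at finite width and derive its consequences for computation.

**Proof techniques.** Theorem 2 uses Gaussian conditioning (Bolthausen, 2014), in the manner of matrix–vector lower bounds in linear algebra (Simchowitz et al., 2018; Braverman et al., 2020). It also uses a classical Bernoulli decomposition (see Aizenman et al., 2009). Proposition 2 is a propagation estimate in the style of Lieb & Robinson (1972). Theorem 4 combines ideas from coupling from the past (Propp & Wilson, 1996), randomly shifted truncation (Saks & Zhou, 1999), and rounding tests with a fallback (Ziv, 1991).

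## 7 Discussion

**Accuracy and reproducibility.** In the setting of Table 1, matching a cache up to rounding error and matching its bits differ in cost by a factor nearly linear in depth. A small replay error is therefore no evidence that a slightly longer replay will be exact. Systems that rebuild caches may benefit from choosing the number format together with the prefill schedule.

**Eviction and deletion.** Corollary 1 gives a setting in which neither eviction nor low precision deletes earlier text. The retained information can be carried by rounding decisions, so a test of the model's recall need not detect it.

**Scope.** The results are asymptotic, we report no experiments, and the constants do not certify any released checkpoint. The width in Theorem 2 is especially large, and its query model excludes transposed products. We do not treat data-dependent quantization scales or rounding inside kernels. Theorem 4 needs a valid gain bound and saves work only when $\Lambda\ll L$. It reproduces dense prefill in its own format.

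## A GAUSSIAN ESTIMATES AND REGULARITY

**Conventions.** We omit the layer index when it is clear. Put $a=e^{-2\beta}/w$. Every attention weight $a_{tj}$ lies between $a$ and $e^{2\beta}/|\mathcal A(t)|$. The vector $o_t$ splits into $d/d_{\rm kv}$ *groups*. Each group has one entry $\sum_ja_{tj}\hat v_{j,i}$ for each value coordinate $i$, with the weights of the relevant head.

The inputs and attention weights of a layer are independent of its matrices $W_V,W_O,W_F$ and its value dithers. By (F1) and Gaussian concentration, $|\hat v_t|\le5$ except with probability $e^{-cd_{\rm kv}}$ per row. When this holds throughout the window, $|o_t|\le5e^{2\beta}$.

If $h,h'$ satisfy (R1), their normalizations $z,z'$ satisfy

$$1/\sqrt2\le|z|\le1,\qquad\operatorname{dist}(z',\mathbb Rz)\ge\operatorname{sep}(h,h')/(2R). \tag{8}$$

**Lemma 1 (Rounding a Gaussian).** *Let $Q$ satisfy (F1) and (F2), and let $Z$ be Gaussian with mean $\mu$ and standard deviation $s>0$.*

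*(a) For $r\ge0$, $\mathbb E[Q(Z+r)-Q(Z-r)]\le2r(1+u/s)$.*

*(b) If $|\mu|\le2$, $\sigma/2\le s\le\sigma$, and $0<r\le u$, then with probability at least $cr/u$ there is a large jump $b$ with $Z\in(b-r,b)$.*

*Proof.* For (a), let $\xi$ be standard Gaussian. The derivative of $\mathbb EQ(Z)$ in $\mu$ is

$$\frac1{2s}\mathbb E\big[\xi\,(Q(\mu+s\xi)-Q(\mu-s\xi))\big]\le\frac1{2s}\mathbb E\big[|\xi|(2s|\xi|+u)\big]\le1+\frac us.$$

Integrate over $[\mu-r,\mu+r]$.

For (b), one of $[\mu+\sigma,\mu+2\sigma]$ and $[\mu-2\sigma,\mu-\sigma]$ lies in the region of (F2). It contains $\lfloor\sigma/u\rfloor$ consecutive intervals of length $u$. Taking a large jump from every second one gives at least $\sigma/(4u)$ jumps that are at least $u$ apart. Their intervals $(b-r,b)$ are disjoint and lie within $3\sigma$ of $\mu$, where the density of $Z$ is at least $c/\sigma$. □

**Lemma 2 (A residual update preserves differences).** *Fix $x,x'\in\mathbb R^d$ and vectors $f,f'$, and let $W=\bar W+\sigma G$ have $d$ rows. Except with probability $Ce^{-cd}$, all $s,s'\in\mathbb R$ satisfy*

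$$|s(x+\alpha Wf)+s'(x'+\alpha Wf')|\ge\frac\sigma9\big(|sx+s'x'|+\alpha|sf+s'f'|\big).$$

*Proof.* Let $E$ be the span of $x+\alpha\bar Wf$ and $x'+\alpha\bar Wf'$, and let $\Pi$ project onto $E^\perp$. By concentration of the singular values of a Gaussian matrix with at most two columns, with the stated probability

$$|y|/2\le|\Pi Gy|\le|Gy|\le2|y|\qquad\text{for all }y\in\operatorname{span}(f,f').$$

Put $y=sf+s'f'$. The left side of the lemma is $T=|e+\alpha\sigma Gy|$, where $e=sx+s'x'+\alpha\bar Wy\in E$. Applying $\Pi$ gives $\alpha\sigma|y|\le2T$. Hence $|e|\le5T$ and $|sx+s'x'|\le5T+2T/\sigma$. Adding the bound on $\alpha|y|$ proves the claim. □

**Lemma 3 (Gaussian walks).** *Let $y_0\in\mathbb R^D\setminus\{0\}$ be fixed, with $D\ge3$. Let $y_{k+1}=y_k+s_k\omega_k$, where the scalar $s_k$ is determined by the past and $\omega_k$ is a fresh standard Gaussian vector.*

*(a) $\Pr(\min_k|y_k|\le|y_0|/2)\le2^{2-D}$.*

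*(b) If $\sum_ks_k^2\le T$ always, then $\Pr(|y_k-y_0|>C\sqrt T)\le e^{-D}$ for each $k$.*

*Proof.* The function $|y|^{2-D}$ is superharmonic, so $|y_k|^{2-D}$ is a nonnegative supermartingale. The maximal inequality gives (a). For (b), the component of $y_k-y_0$ in any Euclidean unit direction exceeds $r$ with probability at most $e^{-r^2/(2T)}$. Take a union bound over a $1/2$-net of at most $5^D$ directions. □

*Proof of Proposition 1.* Suppose first that $\alpha\le c/L$. Each vector $W_Oo$ and $W_F\phi$ has norm at most $C$, outside an event of total probability $CN^2e^{-cd_{\rm kv}}$. Then $|h_{\ell,t}-x_t|\le C\alpha L\le\theta/2$, which gives both conditions.

Now take Gaussian weights. Any fixed linear combination of hidden rows, from either run, moves through the $2L$ residual updates as a walk of Lemma 3. For a single row, stop the walk if a value row of its run has norm above $5$. Then $s_k\le C\alpha$, and the two parts of the lemma give (R1).

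For separation we prove a more general statement, which Appendix C also uses. Suppose that $q$ input rows satisfy $|\sum_t\gamma_tx_t|\ge4\theta$ for all $\gamma$ in a set $\Sigma\subseteq[-1,1]^q$. Choose a net in $\Sigma$ of $\ell_1$-radius $\theta/R$ and size at most $(CqR)^q$. By Lemma 3(a), every combination in the net keeps norm at least $2\theta$, except with probability $(CqR)^q2^{2-d}$. Under (R1), it follows that

$$\Big|\sum_t\gamma_th_{\ell,t}\Big|\ge\theta\qquad\text{for all }\gamma\in\Sigma\text{ and all }\ell. \tag{9}$$

For (R2), take $q=2$ and let $\Sigma$ be the boundary of the square. A union bound over rows and pairs of rows completes the proof. □

## B PROOFS OF DEPENDENCE AND RECOVERY

### B.1 Amplification by Rounding

Fix finitely many vectors $y_k\in\mathbb R^d$ with $1/\sqrt2\le|y_k|\le1$, and put $s_{jk}=\operatorname{dist}(y_k,\mathbb Ry_j)$. For fixed coefficients $\gamma_{ik}$ and rounding maps $Q_{ik}$ belonging to value coordinate $i$, define $X\in\mathbb R^{d_{\rm kv}}$ by

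$$X_i=\sum_k\gamma_{ik}\,Q_{ik}\big((W_Vy_k)_i\big).$$

Given $B\ge1$, call $(i,j)$ *exposed* if $|(\bar W_Vy_j)_i|\le2$, $|\gamma_{ij}|\ge a$, and

$$\sum_{k\ne j}|\gamma_{ik}|\,(1+u/s_{jk})\le B|\gamma_{ij}|. \tag{10}$$

**Lemma 4 (Amplification).** *Suppose that at least $md_{\rm kv}/2$ pairs are exposed, and put $p=m/(\kappa B)$. Then $|X|\ge c\,(au/\kappa)\sqrt p$, except with probability $e^{-cpd_{\rm kv}}$. The conclusion persists under either of two changes.*

*(i) In a stochastic format, $u/s_{jk}$ may be omitted from Equation (10) when $Q_{ik}$ and $Q_{ij}$ have different dithers.*

*(ii) If $\kappa=1$ and at most one pair is counted per coordinate, Equation (10) may be replaced by the following conditions for some $j'\ne j$:*

$$\sum_{k\ne j}|\gamma_{ik}|=|\gamma_{ij}|\le1,\qquad|\gamma_{ij'}|\ge a,\qquad1+u/s_{jj'}+1/a\le B.$$

*Proof.* Fix $i$ and omit it from the notation until Step 4.

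*Step 1: Couple two nearby rows of $G$.* Let $\omega,\omega'$ be independent copies of row $i$ of $G$, and put $\tau=u/(112\kappa B)$. Both rows $\sqrt{1-\tau^2}\,\omega\pm\tau\omega'$ have the original distribution. They give pre-rounding values $Z_k\pm\sigma\tau\xi_k$, where $Z_k$ depends only on $\omega$ and $\xi_k=\omega'\cdot y_k$. Let $X^\pm$ be the resulting sums, and let

$$D_k=\big|Q_k(Z_k+\sigma\tau\xi_k)-Q_k(Z_k-\sigma\tau\xi_k)\big|.$$

*Step 2: One term crosses a large jump.* For exposed $j$, let $A_j$ be the event that $|\xi_j|\ge1$ and $Z_j\in(b-\sigma\tau,b)$ for a large jump $b$ of $Q_j$. These two requirements are independent, and the first has probability at least $1/7$. Lemma 1(b) gives $\Pr(A_j)\ge c/(\kappa B)$. On $A_j$ we have $D_j\ge u/\kappa$. Also $\mathbb E[\,|\xi_k|\mid A_j]\le7$ for every $k$.

*Step 3: The other terms barely move.* Given $Z_j$, $\omega'$, and all rounding maps, $Z_k$ is Gaussian with standard deviation at least $\sigma s_{jk}/2$. By Lemma 1(a), the conditional mean of $D_k$ is at most $4\tau|\xi_k|(1+u/s_{jk})$. Therefore

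$$\mathbb E\Big[\sum_{k\ne j}|\gamma_k|D_k\ \Big|\ A_j\Big]\le28\tau B|\gamma_j|=\frac{|\gamma_j|u}{4\kappa}.$$

Let $E_j\subseteq A_j$ be the event that this sum is at most $|\gamma_j|u/(2\kappa)$. Markov's inequality gives $\Pr(E_j)\ge\Pr(A_j)/2$. On $E_j$, the term $|\gamma_j|D_j$ is strictly larger than every other, so the events $E_j$ are disjoint. Each of them forces $|X^+-X^-|\ge au/(2\kappa)$.

*Step 4: Sum over coordinates.* Both $X^\pm$ have the law of $X_i$, so

$$2\Pr\big(|X_i|\ge au/(4\kappa)\big)\ge\sum_{j:\,(i,j)\text{ exposed}}\Pr(E_j).$$

The expected number of coordinates this large is at least $cpd_{\rm kv}$. The coordinates are independent, and a Chernoff bound gives the claim.

*The two variants.* For (i), averaging over the independent dither of $Q_k$ gives $D_k$ the conditional mean $2\sigma\tau|\xi_k|$, whatever $s_{jk}$ is. For (ii), condition (F1) gives $D_k\le u+2\tau|\xi_k|$. The coefficients with $k\ne j,j'$ have total absolute value $|\gamma_j|-|\gamma_{j'}|$. Thus, on $A_j$,

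$$|X^+-X^-|\ge|\gamma_{j'}|u-\Big(|\gamma_{j'}|D_{j'}+2\tau\sum_{k\ne j,j'}|\gamma_k||\xi_k|\Big).$$

Given $A_j$, the bracket has mean at most $28\tau|\gamma_{j'}|(1+u/s_{jj'})+14\tau\le|\gamma_{j'}|u/4$. So $|X^+-X^-|\ge au/2$ with probability at least $\Pr(A_j)/2$, and Step 4 applies. □

### B.2 Propagation Through the Stack

*Proof of Theorem 1.* Primes refer to the second run. For a large constant $C_1$ and a small constant $c_0\le1$, chosen in that order, set

$$\eta=\frac{c_0\alpha^2mu}{\kappa^3Rw^2},\qquad B=\frac{C_1Ru}{\eta},\qquad p=\frac m{\kappa B}=\frac{c_0}{C_1}\Big(\frac{\alpha m}{\kappa^2Rw}\Big)^2.$$

Then $\eta\le u/w$ and $B\ge C_1Rw$. Let $K=\lfloor(n-j)/\rho_*\rfloor\le L-1$, and define

$$I_0=\{j\},\qquad I_k=\{t:j+k\rho_*-m<t\le j+k\rho_*\}\quad(1\le k\le K).$$

Since $m\le\rho_*$ and $\rho_*+m-1=\rho$, the window of every $t\in I_{k+1}$ contains $I_k$, and $t\notin I_k$. Moreover, $I_K$ lies among the last $\rho$ positions. We show by induction that

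$$\operatorname{sep}(h_{k,t},h'_{k,t})\ge\eta\qquad\text{for all }t\in I_k,\ 1\le k\le K. \tag{11}$$

At layer $k+1$, condition on all lower layers and on this layer's keys. If its inputs violate regularity, there is nothing more to prove. Otherwise fix $t\in I_{k+1}$.

*Step 1: Reduce to one combination of attention outputs.* Write $x,x'$ for the layer's inputs at $t$ and $o,o'$ for its attention outputs. By symmetry assume $|x'|\le|x|$. Let $\lambda x$ be the orthogonal projection of $x'$ onto $\mathbb Rx$, so $|\lambda|\le1$. Put $X=o'-\lambda o$. The number $\lambda$ is fixed by the conditioning.

For $\max(|s|,|s'|)=1$, let $T=|sx+s'x'|+\alpha|so+s'o'|$ and $r=|s+s'\lambda|$. Projecting onto $x$ gives $T\ge r/2$. Since $s'X=(so+s'o')-(s+s'\lambda)o$ and $|o|\le C$, we also have $\alpha|s'||X|\le CT$. Either $|s'|\ge1/2$ or $r\ge1/2$, so $T\ge c\min(1,\alpha|X|)$. Applying Lemma 2 to $W_O$ and then to $W_F$ yields

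$$\operatorname{sep}(h_{k+1,t},h'_{k+1,t})\ge c\min(1,\alpha|X|). \tag{12}$$

*Step 2: Bound $X$ when $k\ge1$.* Each group of $X$ has the form of Lemma 4. The vectors are the normalized rows of both windows, and position $e$ contributes coefficients $a'_{te}$ and $-\lambda a_{te}$. The absolute coefficients sum to at most $2$.

Take $e\in I_k$. Since $\|\bar W_V\|\le1$, in at least half of the coordinates both $\bar W_Vz_e$ and $\bar W_Vz'_e$ are at most $2$ in absolute value. In each such coordinate, select the term of position $e$ with the larger absolute coefficient, which is at least $a$. By Equations (8) and (11) and condition (R2), the left side of Equation (10), divided by this coefficient, is at most

$$\Big(1+\frac{2Ru}\eta\Big)+\frac2a\Big(1+\frac{2Ru}\theta\Big)\le B$$

for large $C_1$. Hence at least $md_{\rm kv}/2$ pairs are exposed. Applying Lemma 4 to every group gives

$$|X|\ge c\,(au/\kappa)\sqrt p. \tag{13}$$

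*Step 3: Bound $X$ when $k=0$.* Here $x=x'$ and $\lambda=1$, and only row $j$ differs within the window. Merge the two terms of every other position. In each head only one score changes, so all other weights are rescaled by a common factor. The merged coefficients therefore have total absolute value $|a_{tj}-a'_{tj}|$.

It follows that the larger of $a_{tj},a'_{tj}$ equals the sum of all other absolute coefficients. Equation (10) then holds with constant $1+2Ru/\theta\le B/m$. Lemma 4, with $(1,B/m)$ in place of $(m,B)$, again gives Equation (13).

*Step 4: Close the induction.* By Equations (12) and (13), the new separation is at least

$$c_1\frac{\alpha u\sqrt p}{\kappa w}=\frac{c_1}{\sqrt{c_0C_1}}\,\eta,$$

where $c_1$ does not depend on $c_0$. Choosing $c_0\le c_1^2/C_1$ proves Equation (11).

*Step 5: Reach the cache.* At layer $K+1$, apply Lemma 4 to $X=\sum_{t\in I_K}(\hat v'_t-\hat v_t)$. For $K\ge1$, Equation (10) holds with constant $(1+2Ru/\eta)+2m(1+2Ru/\theta)\le B$. For $K=0$, use $(1,B/m)$ as in Step 3. In both cases $X\ne0$. So a value row of layer $K+1$ at a position in $I_K$ differs, and this row is cached.

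The exceptional events have total probability at most $CN^2d\,e^{-cpd_{\rm kv}}$. This is at most $\delta$ when the constant in Equation (5) is large enough.

*Step 6: Omit (R2).* We used (R2) only to bound $s_{jk}$ for terms at different positions. In a stochastic format these terms have different dithers, so Lemma 4(i) applies.

If $\kappa=m=1$, then $I_k=\{j+k\rho\}$. The inputs of layer $k+1$ agree at all positions after $j+k\rho$. The merging in Step 3 is therefore valid at every layer, and Lemma 4(ii) applies because $1+2Ru/\min(\eta,\theta)+1/a\le B$. Step 5 then involves a single position. □

*Proof of Corollary 1.* Apply Proposition 1 and Theorem 1 to every single-token substitution in the prompt, each with failure probability $\delta/(2Nn_{\rm voc})$. The width assumption gives $m=1$, so (R2) is not needed. With probability at least $1-\delta$, every substitution at every position $j$ changes the cached row $\hat v_{K+1,\,j+K\rho}$, where $K=\lfloor(n-j)/\rho\rfloor$.

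This row depends only on the tokens at positions $j,\dots,j+K\rho$. For $j=n,n-1,\dots,1$, compute it from each candidate for token $j$ and the newer tokens already recovered. Only the true candidate matches the cache. □

## C PROOFS OF THE QUERY LOWER BOUNDS

### C.1 Products with the Weights

**Lemma 5 (Distance from a subspace).** *Let $Y_1,\dots,Y_D$ be independent, with $\Pr(|Y_i-x|\ge r)\ge p_i$ for every real $x$. Put $P=\sum_ip_i$, and let $S$ be a subspace of dimension at most $q$, where $1\le q\le P/400$. The Euclidean distance from $Y$ to $S$ is at least $r\sqrt P/6$, except with probability $2e^{-P/32}$.*

*Proof.* Let $f_i$ be the quantile function of $Y_i$. Generate $Y_i$ by drawing $U_i$ uniformly from $(0,1/2)$ and letting a fair coin choose between $f_i(U_i)$ and $f_i(1-U_i)$. One of the two tails at distance $r$ from the median has mass at least $p_i/2$. So the two choices differ by at least $r$ whenever $U_i<p_i/2$. Call these coordinates active. Their number $J$ is at least $P/2$, except with probability $e^{-P/8}$.

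Condition on the $U_i$. Label each point of $S$ by which of its active coordinates exceed the midpoint of the two choices. On a space of dimension at most $q$, a list of $J\ge q$ affine inequalities has at most $(eJ/q)^q$ truth patterns (Dudley, 1978; Sauer, 1972). The coins differ from a given label in fewer than $J/4$ places with probability at most $e^{-J/8}$. Since $J\ge200q$, the union over labels has probability at most $e^{-J/16}$. Otherwise, every point of $S$ differs from $Y$ by at least $r/2$ in at least $J/4$ coordinates. □

*Proof of Theorem 2.* Fix the algorithm's random choices. For a small constant $c_0$, set

$$\pi=c_0\Big(\frac\alpha{\kappa N}\Big)^4,\qquad\tau=\pi u,\qquad r=\frac{au}{2\kappa}.$$

Take $R=C\sqrt L$, so $Rw\le CN$, $R\sqrt N\le CN$, and $Rw^2\le CN^2$. Call a layer *good* if its inputs satisfy (R1) and Equation (9), with $q=N$ and $\Sigma$ the Euclidean unit sphere. By the proof of Proposition 1, all layers are good with probability at least $1-\delta/2$. The normalized rows of a good layer satisfy

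$$\Big|\sum_t\gamma_tz_t\Big|\ge\frac{\theta}{2R}\|\gamma\|_2. \tag{14}$$

*Step 1: Describe what the algorithm does not know.* Let $\mathcal T$ be the complete transcript. For each unknown matrix $W$, let $\Pi_W$ project onto the orthogonal complement of the vectors submitted to it. Given $\mathcal T$, the matrices are independent, and each has the law of

$$W(I-\Pi_W)+G'\Pi_W, \tag{15}$$

where the first term is determined by $\mathcal T$ and $G'$ is a fresh Gaussian matrix. This follows by induction over queries. Each query is fixed by earlier answers and reveals the image of at most one new direction, which is independent of the images of orthogonal directions.

Abbreviate the projections of a layer by $\Pi_V,\Pi_O,\Pi_F$. Call row $(\ell,t)$ *hidden* if $|\Pi_Vz_{\ell,t}|\ge\tau$.

*Step 2: A missing product leaves a hidden row.* Suppose that a good layer $\ell$ receives fewer than $(L-\ell+1)\rho$ value queries. Then some combination $\sum_t\gamma_tz_t$ of its rows in $\mathrm{Cone}(\rho)$, with $\|\gamma\|_2=1$, is orthogonal to all of them. Equation (14) gives $\theta/(2R)\le\sqrt N\max_t|\Pi_Vz_t|$, with the maximum over those rows. For small $c_0$, one of them is hidden.

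*Step 3: Many entries lie near a boundary.* Fix a layer and write $v_t=W_Vz_t$. For $j\in\mathcal A(t)$, call coordinate $i$ *critical for $(j,t)$* if

$$Q(v_{j,i}+\tau)-Q(v_{j,i})\ge\frac u\kappa,\qquad\sum_{k\in\mathcal A(t)\setminus\{j\}}\big[Q(v_{k,i}+\tau)-Q(v_{k,i}-\tau)\big]\le r,$$

where each entry uses its own map.

For now, condition only on the lower layers, and suppose that this layer is good. By Lemma 1(b), the first inequality has probability at least $c\pi$. Given $v_{j,i}$, Lemma 1(a) and Equation (14) bound the mean of the sum by $2w\tau(1+2Ru/\theta)$. This is at most $r/2$ for small $c_0$. The coordinates are therefore independently critical with probability at least $c\pi$. Let $\mathcal B$ be the event that the layer is good but some pair $(j,t)$ has fewer than $c_2\pi d_{\rm kv}$ critical coordinates. For a suitable constant $c_2$, we get $\Pr(\mathcal B)\le N^2e^{-c\pi d_{\rm kv}}$.

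Now let $\mathcal F$ be generated by $\mathcal T$ and the matrices of all lower layers. By Markov's inequality, $\Pr(\mathcal B\mid\mathcal F)\le1/2$ outside an event of probability $2\Pr(\mathcal B)$. In that case, if the layer is good, every pair $(j,t)$ satisfies

$$\sum_i\pi_i\ge c_2\pi d_{\rm kv}/2,\qquad\pi_i=\Pr(i\text{ is critical for }(j,t)\mid\mathcal F). \tag{16}$$

Steps 4–6 condition on such an outcome of $\mathcal F$. This fixes the layer's inputs, its attention weights, and which of its rows are hidden. Its three matrices are still independent with the law in Equation (15).

*Step 4: Hidden rows have unpredictable entries.* Let $j$ be hidden. Translate row $i$ of $W_V$ along $\Pi_Vz_j$ so that $v_{j,i}$ increases by $\tau$. In standard Gaussian coordinates this is a translation $b$ of Euclidean length $\tau/|\Pi_Vz_j|\le1$. For any measurable set $E$, Hölder's inequality applied to the density ratio gives

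$$\Pr(E)\le e^{\|b\|_2^2}\Pr(E+b)^{2/3}.$$

Suppose that a function $Y_i$ of this row increases by at least $r$ under the translation whenever $i$ is critical. Then every real $x$ satisfies

$$\Pr(|Y_i-x|\ge r/2\mid\mathcal F)\ge p_i:=c\pi_i^{3/2}. \tag{17}$$

Indeed, let $E$ be the set of critical points with $|Y_i-x|<r/2$. If its mass is at most $\pi_i/2$, the remaining critical points give the bound. Otherwise $E+b$ gives it. By Equation (16) and convexity, $P=\sum_ip_i\ge c\pi^{3/2}d_{\rm kv}$.

The choice $Y_i=\hat v_{j,i}$ qualifies. These entries are conditionally independent, and the algorithm's output is fixed by $\mathcal T$. If the hidden row is cached, the output is therefore correct with conditional probability at most $e^{-P}$.

*Step 5: The attention output avoids its query space.* Suppose that $\mathcal A(t)$ contains a hidden row, and choose $j\in\mathcal A(t)$ maximizing $|\Pi_Vz_j|$. The translation of Step 4 then moves every other $v_{k,i}$ in the window by at most $\tau$. At a critical point, it raises the corresponding entry of any group of $o_t$ by at least $au/\kappa-r=r$. So Equation (17) applies to these entries.

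By Equation (6), $P\ge1200N^2$. Apply Lemma 5 to each group, with $S$ the restriction of the query span of $W_O$ to that group's coordinates. Summing squared distances gives

$$|\Pi_Oo_t|\ge cr\pi^{3/4}.$$

*Step 6: The next row is hidden.* Let $\ell<L$. Let $\Pi$ project away from the value queries of layer $\ell+1$ and the answers returned by $W_F$ in layer $\ell$. Its rank is at least $d-3N^2\ge d/2$, and $\Pi W_F(I-\Pi_F)=0$.

Given also $W_V$, the vector $\Pi\tilde h_{\ell,t}$ is a fixed vector plus an isotropic Gaussian on the range of $\Pi$, with standard deviation $\alpha|\Pi_Oo_t|$. Projecting away from the fixed vector shows that its norm is at least $\alpha|\Pi_Oo_t|/2$, except with probability $Ce^{-cd}$.

Given $W_O$ as well, $\Pi h_{\ell,t}$ is obtained by adding a centered isotropic Gaussian. By Lemma 3(a), it keeps half of that norm, except with probability $2^{2-d/2}$. If layer $\ell+1$ is good, then

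$$|\Pi z_{\ell+1,t}|\ge\frac{c\,\alpha r\pi^{3/4}}R\ge c_3\frac\alpha{\kappa N}\,u\pi^{3/4}=c_3c_0^{-1/4}\tau.$$

The constant $c_3$ does not depend on $c_0$. For $c_0\le c_3^4$, row $(\ell+1,t)$ is hidden.

*Step 7: Conclude.* Over all layers, positions, and groups, the exceptional events of Steps 3–6 have probability at most $CN^3d\,e^{-c\pi^{3/2}d_{\rm kv}}\le\delta/2$. Suppose that none occurs and that all layers are good. A missing product gives a hidden row $(\ell,j)\in\mathrm{Cone}(\rho)$. By Steps 5 and 6, the rows $(\ell+k,j+k\rho)$ are hidden for $0\le k\le\lfloor(n-j)/\rho\rfloor\le L-\ell$. The last of them is cached, so the output is wrong by Step 4. □

### C.2 Reading Dithers

*Proof of Theorem 3.* Fix $(\ell_0,j)\in\mathrm{Cone}(\rho_*)$. Form a second run by resampling only the value dithers of this row.

*Step 1: The cache changes.* Condition on the lower layers, and suppose that the inputs of layer $\ell_0$ satisfy (R1). Each $v_{j,i}/u'$ is Gaussian with standard deviation at least $1/\sqrt2$, so its fractional part lies in $[1/4,3/4]$ with probability at least $c$. In that case the two roundings differ with probability at least $3/8$. Thus a constant fraction of the entries differ by at least $u/\kappa$, except with probability $e^{-cd_{\rm kv}}$.

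If the row is cached, the caches differ. Otherwise, note that the inputs and attention weights of layer $\ell_0$ agree in the two runs. Hence $|o'_t-o_t|\ge c\,au/\kappa$ whenever $j\in\mathcal A(t)$. This replaces Step 3 in the proof of Theorem 1. The rest of that proof applies with layer $\ell_0+k$ in place of layer $1+k$, since $\ell_0+K\le L$. Each run violates (R1) with probability at most $\delta$. So the caches agree with probability at most $3\delta$.

*Step 2: The algorithm must read the row.* Condition on everything except these dithers, including the algorithm's random choices. This determines whether it reads one of them, and determines its output if it does not. Let $\psi$ be the conditional probability that it reads none and is correct. Two independent draws then give equal caches with conditional probability at least $\psi^2$. Hence $\mathbb E\psi\le\sqrt{3\delta}$, and the row is read with probability at least $1-\varepsilon-\sqrt{3\delta}$. Sum over $\mathrm{Cone}(\rho_*)$. □

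## D PROOFS FOR STABLE DECODERS

### D.1 Gain and Forgetting

**Gain of a Lipschitz decoder.** The map $\mathcal N$ is bounded by $1$ and is $\epsilon^{-1/2}$-Lipschitz, so we can take $A=O(1)$. Along the segment between two score vectors $s,s'$, every softmax weight stays below $e^{2\beta}/|\mathcal A(t)|$. Differentiating along this segment gives

$$\sum_j|a_{tj}-a'_{tj}|\le2e^{2\beta}\operatorname*{avg}_j|s_j-s'_j|.$$

With $O(1)$ heads and bounded cached rows, $|o-o'|=O(|h-h'|+\operatorname{avg}_j|\hat y_j-\hat y'_j|)$. Since $F=\alpha W_Oo+\alpha W_F\phi(\mathcal N(h+\alpha W_Oo))$, Equation (7) holds with $\Lambda=O(\alpha L)$.

These hypotheses are compatible with the lower bounds. With $O(1)$ heads and feed-forward width $O(d)$, all Gaussian matrices have norm $O(1)$ except with probability $CLe^{-cd}$. Soft-capped dot products divided by the head dimension give bounded scores that are Lipschitz on bounded rows.

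**Lemma 6 (Block recursion).** *Let $\Gamma\ge1$ and $\lambda,\nu,D\ge0$. Suppose that nonnegative numbers satisfy $f_{\ell,0}\le D$ and, for $k\ge1$,*

$$e_{0,k}=0,\qquad f_{\ell,k}\le\Gamma e_{\ell-1,k}+\nu,\qquad e_{\ell,k}\le(1+\lambda)e_{\ell-1,k}+\lambda\max(f_{\ell,k},f_{\ell,k-1}).$$

*Then $\Gamma e_{\ell,k}+\nu\le E_{\ell,k}:=(1+3\Gamma\lambda)^\ell(D2^{-k}+\nu)$ for $k\ge1$.*

*Proof.* The case $\ell=0$ is immediate. The claim for $\ell-1$ gives $f_{\ell,k}\le E_{\ell-1,k}$ for all $k\ge0$, so the maximum is at most $2E_{\ell-1,k}$. Thus $\Gamma e_{\ell,k}+\nu\le(1+\lambda+2\Gamma\lambda)E_{\ell-1,k}\le E_{\ell,k}$. □

*Proof of Proposition 2.* Divide the common suffix into blocks $1,\dots,k$ of length $\rho$, and let block $0$ hold the earlier positions. A window in block $i$ meets only blocks $i$ and $i-1$. Let $e_{\ell,i}$ be the maximum of $A|h_{\ell,t}-h'_{\ell,t}|$ over block $i$, and let $f_{\ell,i}$ be the maximum of $|\hat y_{\ell,t}-\hat y'_{\ell,t}|$.

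Lemma 6 applies with $\lambda=\Lambda/L$, $D=2(A+2)$, and $\Gamma=1$. We take $\nu=0$ without rounding and $\nu=u$ under (F1). The cache is block $k$, which proves (a).

For (b), define $e$ and $f$ as maxima of the corresponding expectations. A shared dither gives $\mathbb E|Q(x)-Q(x')|=|x-x'|$, and a layer's dithers are independent of its inputs. Therefore

$$\mathbb E|\hat y-\hat y'|\le\frac{\mathbb E\|\hat y-\hat y'\|_1}{\sqrt{2d_{\rm kv}}}=\frac{\mathbb E\|y-y'\|_1}{\sqrt{2d_{\rm kv}}}\le\sqrt{2d_{\rm kv}}\;\mathbb E|y-y'|.$$

Lemma 6 now applies with $\Gamma=\sqrt{2d_{\rm kv}}$ and $\nu=0$. Unequal rounded rows differ by at least $u/\sqrt{2d_{\rm kv}}$. Markov's inequality and a union bound over the $N$ cached rows give (b). □

### D.2 The Staggered Format

*Proof of Theorem 4.* If $\Lambda+H^2/\zeta\ge cL$, use step $u$ everywhere and run C3P, which already meets the bound. Otherwise, for a large constant $C_2$, set

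$$M=\big\lceil C_2\big(\sqrt{\Lambda/\zeta}+H/\zeta\big)\big\rceil\le L.$$

Split the layers into $M$ consecutive bands of at most $2L/M$ layers each. Define

$$\nu=2^{-g}u,\qquad\mu=2\sqrt{2d_{\rm kv}}\,e^{6\Lambda/M}\nu,$$

where $g$ is the least positive integer with $4Nd_{\rm kv}\mu/u\le1/L$. Then $g=O(\Lambda/M+\log(Nd))$, and $\Lambda/M\le\sqrt\Lambda$. Let $D=2(A+2)$ and $r=\lceil\log_2(D/\nu)\rceil=O(\Lambda/M+H)$.

*Step 1: Define the format.* A *slot* consists of $r+1$ blocks of $\rho$ positions, and a *period* consists of $M$ slots. Periods repeat from position $1$. In slot $i$ of every period, band $i$ uses step $\nu$ during the first $r$ blocks. Every other entry uses step $u$. Call the last block of a slot its *closing block*.

Closing blocks separate the fine regions, so any $\rho$ consecutive positions meet at most one such region. The average number of guard bits per cached entry is at most

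$$2g/M=O(\Lambda/M^2+H/M),$$

which is at most $\zeta$ for large $C_2$.

*Step 2: Define the algorithm.* If no complete period ends before position $n$, run dense prefill. Otherwise take the last such period. For $i=1,\dots,M$, evaluate band $i$ from the start of slot $i$ through position $n$, substituting zero for its earlier cached rows. Then test whether, for every $i$, each pre-rounding entry of band $i$ in the closing block of slot $i$ is more than $\mu$ from every jump of its rounding map. If so, return the computed cache and final row. If not, run C3P.

*Step 3: A passed test certifies the result.* Assume inductively that the inputs of band $i$ are exact from the start of slot $i$ onward. This holds for $i=1$. Compare the computed band with dense prefill using Lemma 6, with $\Gamma=1$, $\lambda=\Lambda/L$, layers counted within the band, and blocks counted within the slot. Its hypotheses hold on blocks $1,\dots,r$, where the step is $\nu$.

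We show by induction over the band's layers that the rounded rows of the closing block agree. If they agree in the lower layers of the band, then $f_{\ell,r+1}=0$ there, so the hypotheses extend to block $r+1$ for those layers. The pre-rounding rows of the next layer then differ by at most

$$e^{6\Lambda/M}\big(D2^{-r-1}+\nu\big)\le2e^{6\Lambda/M}\nu.$$

Each coordinate differs by at most $\mu$, and the test shows that both runs round it identically.

No window after slot $i$ reaches before its closing block. All later rows of band $i$ are therefore exact, which gives the hypothesis for band $i+1$. Position $n$ comes after the period, and the last $\rho$ positions lie in or after its final closing block. The cache and $h_{L,n}$ are thus exact.

*Step 4: Count the work.* A tested entry depends only on the prompt and the dithers of lower layers. Its own dither places a jump within distance $\mu$ with probability at most $2\mu/u$. There are $2Nd_{\rm kv}$ tested entries, so the test fails with probability at most $1/L$. The fallback contributes $O(L\rho)$ rows in expectation.

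The main pass covers at most two periods, or $2LM(r+1)\rho$ rows. Finally,

$$M(r+1)=O(\Lambda+MH)=O(\Lambda+H^2/\zeta),$$

since $H\sqrt{\Lambda/\zeta}\le\Lambda+H^2/\zeta$. □
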